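# RANGE INVARIANCE AND A GLOBALLY CONVERGENT FROZEN GAUSS-NEWTON METHOD FOR THE CALDERÓN PROBLEM WITH LATERALLY ANALYTIC POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of frozen Gauss-Newton methods rests on a range invariance condition. We verify this condition, with an injective linearization, for the Calderón problem with laterally periodic Schrödinger potentials in a half-space of dimension $d\ge2$. For $d=2$ this is the problem on the unit disc. The potential is sought down to a depth $T$. It need only be square integrable in the depth $t$, but it must be analytic in the lateral variables in a strip of half-width $T-t$, and the Dirichlet problem must be coercive. The medium below depth $T$ may be rough and unknown; it is absorbed by an auxiliary linear unknown. Given an a priori bound of any size, a projected frozen Gauss-Newton method with an a posteriori stopping rule converges from every initial guess and satisfies an oracle inequality. Under smoothness and support conditions it attains the optimal logarithmic rate. For the data considered, range invariance with an injective linearization becomes impossible if the width $T-t$ is reduced near any depth.

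## 1. Introduction

The identification of a coefficient in a differential equation leads to an ill-posed equation

$$F(x)=y \tag{1.1}$$

between Hilbert spaces $X$ and $Y$, where one only knows data $y^\delta$ with $\|y^\delta-y\|\le\delta$. One of the cheapest Newton-type methods for (1.1) is the frozen Gauss-Newton iteration

$$x_{m+1}=x_0-(\alpha_mI+A_0^*A_0)^{-1}A_0^*\big(F(x_m)-y^\delta-A_0(x_m-x_0)\big), \tag{1.2}$$

in which one linear operator $A_0$ serves for all steps. Jin [7] analyzed a class of such methods, with $A_0=F'(x_0)$, under the range invariance condition

$$F'(x)=F'(x_0)R_x,\qquad \|I-R_x\|\le K_0\|x-x_0\|. \tag{1.3}$$

For $x_0$ close to the solution he proved an oracle inequality, which yields convergence when $F'(x_0)$ is injective.

For problems with a single excitation, (1.3) can often be checked by dividing by the state. This fails for Calderón's problem [3], where the same $R_x$ has to serve infinitely many excitations. We shall show that (1.3) nevertheless holds for this problem on an infinite-dimensional class of potentials, after a linear extension that preserves injectivity. We shall also determine how much lateral regularity this requires.

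Let $d\ge2$, and write the points of the half-space as $(\theta,t)\in\mathbb R^{d-1}\times(0,\infty)$. Let $V$ be a complex potential that is $2\pi$-periodic in each component of $\theta$. We fix $T>0$ and write $V=q$ for $t<T$ and $V=b$ for $t>T$. The aim is to recover
$$q=\sum_{j\in\mathbb Z^{d-1}}q_j(t)e^{ij\cdot\theta}.$$

Fix $\beta>(d-1)/2$, and for sequences put $|c|_\beta^2=C_\beta^2\sum_j(1+|j|)^{2\beta}|c_j|^2$. We take $C_\beta$ so large that this norm dominates the $\ell^1$ norm and is submultiplicative under convolution. The Hilbert space $Q$ is defined by

$$\tilde q_j(t)=e^{|j|(T-t)}q_j(t),\qquad [q](t)=|\tilde q(t)|_\beta,\qquad \|q\|_Q^2=\int_0^T[q](t)^2\,dt<\infty. \tag{1.4}$$

Thus $q(\cdot,t)$ is holomorphic for $|\operatorname{Im}\theta|<T-t$, and no smoothness in $t$ is required. The space $Q$ is dense in $L^2$.

For $\xi\in\mathbb R^{d-1}$, let $H_\xi$ consist of the locally $H^1$ functions $u=\sum_{l\in\xi+\mathbb Z^{d-1}}u_l(t)e^{il\cdot\theta}$ with $\|\nabla u\|<\infty$. Integrals and $L^2$ norms are taken over one period, with normalized measure in $\theta$. Let $H_\xi^0$ be the subspace with zero trace at $t=0$, and set
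$$\mathfrak a(u,v)=\int(\nabla u\cdot\nabla\bar v+Vu\bar v).$$

**Assumption 1.1.** The pair $(q,b)$ is *$M$-admissible* for some $M\ge1$. This means that $\|q\|_Q\le M$, $|b|\le Me^{-t}$, and
$$\operatorname{Re}\mathfrak a(u,u)\ge M^{-1}\|\nabla u\|^2\qquad\text{for all }\xi\text{ and all }u\in H_\xi^0 .$$

The last condition is automatic if $\operatorname{Re}V\ge0$. The number $M$ may be arbitrarily large.

Let $u_\xi\in H_\xi$ solve $(-\Delta+V)u_\xi=0$ with boundary value $e^{i\xi\cdot\theta}$. Let $\Lambda_j(\xi)$ be the coefficient of $e^{i(\xi+j)\cdot\theta}$ in $-\partial_tu_\xi|_{t=0}$. We use those entries of the Dirichlet-to-Neumann map whose incoming and outgoing frequencies have the same direction. With $\omega_j=j/|j|$ and $\omega_0=(1,0,\dots,0)$, the data are

$$D(q,b)_{jk}=\Lambda_j(k\omega_j)-k\mathbf 1_{j=0},\qquad j\in\mathbb Z^{d-1},\quad k=0,1,2,\dots, \tag{1.5}$$

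and $Y$ is the unweighted space $\ell^2$. When $d=2$, the substitution $r=e^{-t}$ gives the unit disc, and the $\Lambda_j(k\omega_j)$ are Fourier matrix entries of its usual Dirichlet-to-Neumann map.

Let $Z$ be the sequence space with $\|z\|_Z^2=\sum(1+|j|)^{-2\beta}(1+k)^{-2}|z_{jk}|^2$. It contains $\ell^\infty$. Define

$$(Aq)_{jk}=\int_0^Tq_j(t)e^{-(2k+|j|)t}dt,\qquad (Ez)_{jk}=e^{-(2k+|j|)T}z_{jk}.$$

The operator $A$ is the linearization of $D(\cdot,0)$ at $q=0$. We equip $X=Q\times Z$ with one of the equivalent norms

$$\|(q,z)\|^2=\int_0^Te^{-2\lambda t}[q](t)^2dt+e^{-4\lambda T}\|z\|_Z^2,\qquad\lambda\ge0. \tag{1.6}$$

Fix a reference potential $b_0$ for $t>T$. Fix also a nonempty closed convex set $\mathcal C\subset Q$ such that $(q,b_0)$ is $M$-admissible for every $q\in\mathcal C$. One may take $b_0=0$ and $\mathcal C=\{q\ge0:\|q\|_Q\le M\}$. Our forward operator and frozen operator are

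$$F(q,z)=D(q,b_0)+Ez,\qquad A_0(q,z)=Aq+Ez. \tag{1.7}$$

If $b_0=0$, then $A_0=F'(0)$.

**Theorem 1.1.** (i) *The operator $A_0:X\to Y$ is bounded and injective.*

(ii) *There is an entire map $n:Q\to Q$ such that every $M$-admissible pair satisfies*
$$D(q,b)=A\big(q+n(q)\big)+E\zeta(q,b),\qquad \sup_{j,k}|\zeta(q,b)_{jk}|\le C. \tag{1.8}$$
*Moreover, if $\|q\|_Q,\|q'\|_Q\le M$, then*
$$[n(q)-n(q')](t)\le C\int_0^t[q-q'](t')\,dt'. \tag{1.9}$$
*Here $C$ depends only on $d,\beta,T$ and $M$.*

(iii) *The map $F$ is holomorphic near $\mathcal C\times Z$, and its derivative is injective on this set. There is a constant $K_0$ such that* (1.3) *holds for all $x_0,x\in\mathcal C\times Z$.*

An $M$-admissible pair remains $2M$-admissible under small changes of $q$. Hence (iii) holds on balls, and the local theory of [7] applies to (1.7). The Volterra estimate (1.9) also allows us to dispense with a good initial guess.

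Let $\Pi$ be the metric projection of $X$ onto $\mathcal C\times Z$, and put
$$\hat F(x)=F(\Pi x)+A_0(x-\Pi x).$$
We run (1.2) with $\hat F$ in place of $F$, with $A_0$ from (1.7), and with $\alpha_m=2^{-m}\alpha_0$, where $\alpha_0\ge\|A_0\|^2$. Following [7], we stop at the first index $m=m_\delta$ for which

$$\alpha_m^{1/2}\big\|(\alpha_mI+A_0A_0^*)^{-1/2}(\hat F(x_m)-y^\delta)\big\|\le\tau\delta. \tag{1.10}$$

Suppose that the exact data are $y=D(q^\dagger,b^\dagger)$ with $q^\dagger\in\mathcal C$. By (1.8) we have $y=F(x^\dagger)$, where
$$x^\dagger=\big(q^\dagger,\ \zeta(q^\dagger,b^\dagger)-\zeta(q^\dagger,b_0)\big).$$
The method does not use $b^\dagger$.

**Theorem 1.2.** *There is $\lambda_0=\lambda_0(d,\beta,T,M)$ with the following property. Let $\lambda\ge\lambda_0$ and $\tau\ge3$. Let $q^\dagger\in\mathcal C$, let $(q^\dagger,b^\dagger)$ satisfy Assumption* 1.1*, and let $\|y^\delta-y\|\le\delta$ with $\delta>0$. Then, for every $x_0\in X$, the method stops after $O(1+|\log\delta|)$ steps, and*
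$$\|x_{m_\delta}-x^\dagger\|\le(19+2\tau)\inf_{m\ge0}\Big\{\|\alpha_m(\alpha_mI+A_0^*A_0)^{-1}(x_0-x^\dagger)\|+\frac{\delta}{\sqrt{\alpha_m}}\Big\}.$$

**Corollary 1.1.** *Under the conditions of Theorem* 1.2*, let $q^\delta$ be the first component of $x_{m_\delta}$.*

(i) *We have $q^\delta\to q^\dagger$ in $Q$ as $\delta\to0$.*

(ii) *Let $b^\dagger=b_0$ and $x_0=(q^0,0)$. Suppose that $h=q^0-q^\dagger$ vanishes for $t>T'$, where $0<T'<T$, and that for some $\mu>0$*
$$\sum_j(1+|j|)^{2\beta}\Big(\|\tilde h_j\|_{H^\mu(0,T)}^2+|j|^{2\mu}\|\tilde h_j\|_{L^2(0,T)}^2\Big)<\infty. \tag{1.11}$$
*Then $\|q^\delta-q^\dagger\|_Q=O(|\log\delta|^{-\mu})$ as $\delta\to0$.*

The exponent $\mu$ is optimal in the worst case; see subsection 3.2.

Lateral analyticity is a strong restriction. The next result shows that it is forced by (1.3), however one reweights the data or chooses the auxiliary linear unknown.

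**Theorem 1.3.** *Let $Q_1$ be a Hilbert space of periodic potentials on $\{0<t<T\}$. Assume that it embeds continuously in $L^2$ and contains $\phi(t)e^{ip\theta_1}$ for all $\phi\in C_c^\infty(0,T)$ and $p\in\mathbb Z$. Suppose that there are an interval $J=(t_-,t_+)\subset(0,T)$ and a number $R\ge0$ with $t_++R<T$ such that*
$$\|\phi(t)e^{ip\theta_1}\|_{Q_1}\le C_\phi e^{R|p|}\qquad\text{for all }\phi\in C_c^\infty(J),\ p\in\mathbb Z. \tag{1.12}$$
*Let $S:Y\to Y_1$ and $E_1:Z_1\to Y_1$ be bounded linear operators between Hilbert spaces. Let $F_1$ be Fréchet differentiable near $0\in Q_1\times Z_1$, with $F_1(q,z)=SD(q,0)+E_1z$ whenever $(q,0)$ is admissible. If $F_1$ satisfies* (1.3) *near $x_0=0$, then $F_1'(0)$ is not injective.*

Condition (1.12) holds in every Sobolev space. It also holds if $T-t$ in (1.4) is replaced by a continuous nonnegative function that is smaller than $T-t$ at some point. Theorem 1.3 concerns condition (1.3) for the data (1.5); it does not assert that an iteration diverges.

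Theorems 1.1 and 1.2 and Corollary 1.1 are proved in Section 2. We write the Born series as an integral over paths. Paths of length at most $2T$ contribute an element of the range of $A$. Longer paths, and paths that pass through low frequencies, are as small as a reflection from depth $T$. Section 3 contains the sharpness results, and Section 4 treats impedance tomography in the disc. Our constants grow rapidly with $M$ and $T$, and we make no claim about numerical efficiency.

The closest work on (1.3) is due to Kaltenbacher [8, 9], from whom we take the idea of enlarging the unknown. She obtains range invariance by allowing one potential per excitation, or by adding a free variable in the data space. These extensions give up uniqueness, which is then restored by a penalty. The frozen Newton theorem [8, Theorem 2] assumes a null space or commutation relation between the penalty and the linearization. The extension (1.7) is small enough to remain injective and needs no such penalty.

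For potentials that depend on $t$ alone, $q+n(q)$ is Simon's $A$-function [17]. Its radial counterpart is the Born approximation of [5]; see also [4]. Formula (1.8) extends this representation to laterally varying potentials. Coefficients that are analytic in the lateral variables were used by Romanov [16] for hyperbolic inverse problems. Exponential weights in the depth are familiar from Volterra equations and from convexification [11].

With finitely many unknowns, local convergence of Newton-type methods for impedance tomography was proved in [13], and globally convergent methods were given in [2, 6]. Partial results on the tangential cone condition are in [10]. Direct methods based on complex geometrical optics [12, 15] need no analyticity, but they first apply a nonlinear transformation to the data. To our knowledge, (1.3) with an injective derivative has not previously been established for the Calderón problem on an infinite-dimensional class of potentials without symmetry.

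## 2. Proof of the main results

Until Theorem 1.1 is proved, $C$ denotes a constant depending only on $d,\beta,T$ and $M$. Put $K=\sqrt TM$ and $\kappa=K+1$. If $\|q\|_Q\le M$, then
$$\sup_\theta|q(\theta,t)|\le[q](t),\qquad\int_0^T[q](t)\,dt\le K.$$
Write $\|u\|_\pm^2=\int e^{\pm t}|u|^2$. For $u\in H_\xi^0$ we have

$$\sum_l|u_l(t)|^2\le t\|\nabla u\|^2,\qquad \|u\|_-\le\|\nabla u\|. \tag{2.1}$$

Hence $\mathfrak a$ is bounded, and $u_\xi$ exists uniquely by the Lax-Milgram lemma. Moreover,

$$\Lambda_j(\xi)=\mathfrak a(u_\xi,v)\quad\text{for every }v\in H_\xi\text{ with trace }e^{i(\xi+j)\cdot\theta}. \tag{2.2}$$

By (2.1), there is $\varepsilon_0=\varepsilon_0(M,T)>0$ such that $(q',b)$ is $2M$-admissible whenever $(q,b)$ is $M$-admissible and $\|q'-q\|_Q\le\varepsilon_0$. Each $\Lambda_j(\xi)$ is holomorphic in $q'$ on this ball.

The Dirichlet Green function of $-\partial_t^2+|l|^2$ on the half-line is
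$$G_l(t,t')=\frac{e^{-|l||t-t'|}-e^{-|l|(t+t')}}{2|l|},\qquad G_0(t,t')=\min(t,t').$$
We use the classical Laplace transform [1, §29.3]
$$\frac{e^{-a\sqrt{v^2+c^2}}}{\sqrt{v^2+c^2}}=\int_a^\infty J_0\big(c\sqrt{\sigma^2-a^2}\big)e^{-v\sigma}d\sigma\qquad(v>0,\ a,c\ge0).$$
Let $\omega$ be a unit vector with $l\cdot\omega>0$, and let $c$ be the length of the component of $l$ orthogonal to $\omega$. Apply the formula to both terms of $G_l$. Since $|J_0|\le1$, we obtain

$$G_l(t,t')=\int_{|t-t'|}^\infty g(c;t,t',\sigma)e^{-\sigma l\cdot\omega}d\sigma,\qquad |g|\le1. \tag{2.3}$$

The function $g$ does not depend on $l\cdot\omega$.

Fix $j$ and $k$, and put
$$\omega=\omega_j,\qquad k'=k+|j|,\qquad\nu=k+k'.$$
A *path* of order $p\ge2$ consists of

- vectors $j_1,\dots,j_p\in\mathbb Z^{d-1}$ with sum $j$,
- depths $t_1,\dots,t_p\in(0,T)$,
- lengths $\sigma_i\ge|t_{i+1}-t_i|$ for $1\le i<p$.

Define the times $s_i$ and the *half-length* $t$ of the path by
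$$s_1=t_1,\qquad s_{i+1}=s_i+\sigma_i,\qquad 2t=s_p+t_p.$$
The triangle inequality gives $t_i\le s_i\le2t-t_i$, that is,

$$|t-s_i|\le t-t_i. \tag{2.4}$$

In particular, $t_i\le t$. With the path we associate
$$\ell(s)=k+\sum_{s_i<s}j_i\cdot\omega,\qquad \Phi=\int_0^{2t}\ell(s)\,ds,\qquad \Sigma=\sum_i|j_i|(T-t_i),$$
and the amplitude
$$W=\prod_{i=1}^pq_{j_i}(t_i)\prod_{i=1}^{p-1}g(c_i;t_i,t_{i+1},\sigma_i).$$
Here $c_i$ is the length of the component of $j_1+\dots+j_i$ orthogonal to $\omega$. The amplitude is independent of $k$, and

$$|W|\le e^{-\Sigma}\prod_i|\tilde q_{j_i}(t_i)|. \tag{2.5}$$

The step function $\ell$ starts at $k$ and ends at $k'$. We call the path *high* if $\ell\ge\kappa$ on $(0,2t)$.

**Lemma 2.1.** (a) *The quantity $\Phi-\nu t$ is independent of $k$. If $t\le T$, then*
$$\Phi-\nu t+\Sigma\ge(T-t)\sum_i|j_i|\ge(T-t)|j|.$$

(b) *Let $k\ge\kappa$. Suppose either that the path is high and $t>T$, or that it is not high and $t\le T$. Then*
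$$\Phi+\Sigma\ge\nu T+2\kappa(t-T).$$

*Proof.* Since $\sum_i j_i\cdot\omega=|j|$, we have
$$\Phi=2kt+\sum_i(j_i\cdot\omega)(2t-s_i)=\nu t+\sum_i(j_i\cdot\omega)(t-s_i).$$
Together with (2.4), this proves (a).

If the path is not high, then $\ell$ descends from $k$ to a value below $\kappa$ and rises again to $k'$. Thus $\sum_i|j_i|\ge\nu-2\kappa$, and for $t\le T$ assertion (b) follows from (a).

Now let the path be high, with $t>T$. Using $t_i\le s_i\le 2t-t_i$, we find
$$\int_0^T\ell\ge kT-\sum_{s_i<T}|j_i|(T-t_i),\qquad \int_{2t-T}^{2t}\ell\ge k'T-\sum_{s_i>2t-T}|j_i|(T-t_i).$$
The two sums run over disjoint sets of indices. The remaining interval $(T,2t-T)$ contributes at least $2\kappa(t-T)$. Adding the three estimates proves (b). □

For $0<t<T$ define

$$n(q)_j(t)=2\sum_{p\ge2}(-1)^{p-1}\sum_{j_1+\dots+j_p=j}\int We^{\nu t-\Phi}\,dt_1\cdots dt_p\,d\sigma_1\cdots d\sigma_{p-2}. \tag{2.6}$$

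The integral runs over the paths of half-length $t$, so that $\sigma_{p-1}$ is determined by the other variables. By Lemma 2.1(a), the definition does not involve $k$.

**Lemma 2.2.** *The map $n:Q\to Q$ is entire and satisfies $n(0)=0$ and* (1.9). *Moreover,*
$$(An(q))_{jk}=\sum_{p\ge2}(-1)^{p-1}\sum_{j_1+\dots+j_p=j}\int_{t\le T}We^{-\Phi}\,dt_1\cdots dt_p\,d\sigma_1\cdots d\sigma_{p-1}, \tag{2.7}$$
*with absolute convergence.*

*Proof.* Let $n_p(q^1,\dots,q^p)$ be the $p$-linear term of (2.6), with $q^i$ in the $i$th factor of $W$. By (2.5) and Lemma 2.1(a),
$$e^{|j|(T-t)}|W|e^{\nu t-\Phi}\le\prod_i|\tilde q^{\,i}_{j_i}(t_i)|.$$
All depths lie in $(0,t]$. The variables $\sigma_1,\dots,\sigma_{p-2}$ lie in a simplex of volume at most $(2T)^{p-2}/(p-2)!$. The sum over the $j_i$ is a convolution, so
$$[n_p(q^1,\dots,q^p)](t)\le2\frac{(2T)^{p-2}}{(p-2)!}\prod_{i=1}^p\int_0^t[q^i](t')\,dt'.$$
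Thus the series converges uniformly on bounded subsets of $Q$. Replacing $q$ by $q'$ in one factor at a time gives (1.9) with the constant
$$\sum_{p\ge2}\frac{2p(2T)^{p-2}K^{p-1}}{(p-2)!}.$$
Finally, multiply (2.6) by $e^{-\nu t}$, integrate over $(0,T)$, and use $d\sigma_{p-1}=2\,dt$. This gives (2.7). □

The Born series of the full problem need not converge. We therefore compare $u_\xi$ with the solution of a problem that retains only high frequencies.

Let $k\ge\kappa$ be real, and let $\xi=k\omega$. Let $P$ be the orthogonal projection onto the modes $l\in\xi+\mathbb Z^{d-1}$ with $l\cdot\omega\ge\kappa$. We seek $w=Pw$ such that

$$w_l(t)=\mathbf 1_{l=\xi}\,e^{-kt}-\int_0^TG_l(t,t')(qw)_l(t')\,dt'\qquad(l\cdot\omega\ge\kappa,\ t\ge0). \tag{2.8}$$

**Lemma 2.3.** *Let $(q,b)$ be $M$-admissible. The Neumann series of* (2.8) *converges absolutely to a function $w\in H_\xi$ with trace $e^{i\xi\cdot\theta}$. The residual $f=(-\Delta+V)w$ satisfies $Pf=0$ for $t<T$, and*
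$$\|f\|_+\le Ce^{-kT},\qquad |w|\le2e^{-kT}\quad\text{for }t\ge T.$$

*Proof.* Consider the two norms
$$\sup_{t\le T}\sum_l|w_l(t)|,\qquad \sup_{t\le T}\sum_le^{kT-(T-t)l\cdot\omega}|w_l(t)|.$$
The free term of (2.8) has norm one in both. For $l\cdot\omega\ge\kappa$ we have
$$0\le G_l(t,t')\le\frac1{2\kappa},\qquad e^{(t-t')l\cdot\omega}G_l(t,t')\le\frac1{2\kappa}.$$
Also, summing over all modes,

$$\sum_le^{-(T-t)l\cdot\omega}|(qw)_l(t)|\le[q](t)\sum_le^{-(T-t)l\cdot\omega}|w_l(t)|, \tag{2.9}$$

and the same inequality holds without weights. Hence the integral operator in (2.8) has norm at most $K/(2\kappa)\le1/2$ in both norms. The series therefore converges, and both norms of $w$ are at most $2$.

The first bound gives $qw\in L^2$. Since all modes of $w$ satisfy $|l|\ge\kappa$, it follows that $w\in H^2$. For $t\ge T$ we have $w_l(t)=w_l(T)e^{-|l|(t-T)}$, so the second bound gives $|w|\le2e^{-kT}$ there.

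For $t>T$ we have $f=bw$, and so $|f|\le2Me^{-t}e^{-kT}$. For $t<T$ we have $f=(I-P)(qw)$. This function has only modes with $l\cdot\omega<\kappa$, and (2.9) yields
$$\sum_l|f_l(t)|\le2e^{\kappa T}e^{-kT}[q](t).$$
These two estimates give the bound on $\|f\|_+$. □

**Lemma 2.4.** *For every $M$-admissible pair and all $j,k$,*
$$\big|D(q,b)_{jk}-(A(q+n(q)))_{jk}\big|\le Ce^{-\nu T}.$$

*Proof.* Put $\xi=k\omega$, so that $\xi+j=k'\omega$. Whenever $k'\ge\kappa$, let $w^*$ and $f^*$ be given by Lemma 2.3 for the potential $\bar V$ and the frequency $k'\omega$. The frequencies $k\omega$ and $k'\omega$ determine the same lattice and the same projection $P$.

We first treat $k\ge\kappa$. The function $\varphi=w-u_\xi\in H_\xi^0$ satisfies $\mathfrak a(\varphi,v)=(f,v)$ for all $v\in H_\xi^0$. By coercivity and (2.1), $\|\varphi\|_-\le M\|f\|_+$. From (2.2) and Green's formula,
$$\Lambda_j(\xi)=\mathfrak a(w,w^*)-\mathfrak a(\varphi,w^*)=-\partial_tw_{\xi+j}(0)+(f,w^*)-(\varphi,f^*).$$
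The region $t<T$ contributes nothing to $(f,w^*)$, because $Pf=0$ there and $Pw^*=w^*$. Lemma 2.3 therefore bounds the last two terms by $Ce^{-\nu T}$. Since $\partial_tG_l(0,t')=e^{-|l|t'}$, we conclude that

$$\Big|D(q,b)_{jk}-\int_0^Te^{-k't}(qw)_{\xi+j}(t)\,dt\Big|\le Ce^{-\nu T}. \tag{2.10}$$

Insert the Neumann series of $w$ into this integral, and apply (2.3) to each Green function. The first term is $(Aq)_{jk}$. The remaining terms have the form (2.7), except that the integration runs over all high paths instead of all paths with $t\le T$.

The difference between these two path integrals involves exactly the paths of Lemma 2.1(b). For these paths, (2.5) and $2t\ge\sum_i\sigma_i$ give
$$|W|e^{-\Phi}\le e^{-\nu T}e^{2\kappa T}\prod_{i=1}^p|\tilde q_{j_i}(t_i)|\prod_{i=1}^{p-1}e^{-\kappa\sigma_i}.$$
Their total contribution is at most
$$e^{-\nu T}e^{2\kappa T}\sum_{p\ge2}K^p\kappa^{1-p}\le Ce^{-\nu T}.$$
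Together with Lemma 2.2, this estimate also justifies the rearrangements. In view of (2.10), the case $k\ge\kappa$ is proved.

Now let $k<\kappa$. The definition of $Q$ gives
$$|(A(q+n(q)))_{jk}|\le e^{-|j|T}\int_0^T[q+n(q)](t)\,dt\le Ce^{-\nu T},$$
so it suffices to bound $D(q,b)_{jk}$. We apply the energy estimate with the lifting $(1-t)_+e^{i\xi\cdot\theta}$ and obtain $\|\nabla u_\xi\|+\|u_\xi\|_-\le C$.

If also $k'<\kappa$, then $\nu<2\kappa$, and (2.2) gives $|D(q,b)_{jk}|\le C$, which suffices.

If $k'\ge\kappa$, then $j\ne0$, and $w^*$ has no component in the mode $\xi$. The boundary term in Green's formula therefore vanishes, and
$$|D(q,b)_{jk}|=|\mathfrak a(u_\xi,w^*)|=|(u_\xi,f^*)|\le Ce^{-k'T}\le Ce^{-\nu T}.\qquad\square$$

*Proof of Theorem* 1.1. With $\rho(t)=e^{2(T-t)}$ we have

$$(A_0(q,z))_{jk}=e^{-(2k+|j|)T}\Big(\int_0^T\tilde q_j(t)\rho(t)^kdt+z_{jk}\Big). \tag{2.11}$$

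Hilbert's inequality gives $\sum_k|\int_0^T\phi(t)e^{-2kt}dt|^2\le C\|\phi\|_{L^2}^2$. Hence $A$ is bounded. The operator $E$ is plainly bounded as well.

Suppose that $A_0(q,z)=0$. For each $j$ and all complex $\eta$ of large modulus,
$$\int_0^T\frac{\tilde q_j(t)}{\eta-\rho(t)}\,dt=-\sum_kz_{jk}\eta^{-k-1}.$$
Since $z_{jk}=O(1+k)$, the right side is holomorphic for $|\eta|>1$. The left side is the Cauchy transform of an integrable density on $(1,e^{2T})$, and it thus extends holomorphically across this interval. By the Stieltjes inversion formula the density vanishes. Hence $q=0$, and then $z=0$. This proves (i).

Assertion (ii) is contained in Lemmas 2.2 and 2.4.

To prove (iii), write

$$F(x)=A_0(x+N(x)),\qquad N(q,z)=\big(n(q),\zeta(q,b_0)\big). \tag{2.12}$$

On the $\varepsilon_0$-neighborhood of $\mathcal C$, the entries of $\zeta(\cdot,b_0)$ are holomorphic and uniformly bounded, by (ii) with $2M$ in place of $M$. Thus $\zeta(\cdot,b_0)$ is holomorphic with values in $Z$. By Cauchy's estimates its first two derivatives are bounded on $\mathcal C$, and so are those of $n$.

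We estimate the first component of $N'$ by (1.9), again with $2M$, and Young's inequality. For the second component we use $\|q\|_Q\le e^{\lambda T}\|(q,z)\|$. In the norm (1.6) this gives

$$\|N'(x)\|\le C\big(\lambda^{-1}+e^{-\lambda T}\big)\le\frac1{16}\qquad(x\in\mathcal C\times Z) \tag{2.13}$$

for $\lambda\ge\lambda_0(d,\beta,T,M)$. Consequently $I+N'(x)$ has a uniformly bounded inverse, and $F'(x)=A_0(I+N'(x))$ is injective. Condition (1.3) holds with
$$R_x=(I+N'(x_0))^{-1}(I+N'(x)),$$
because $N'$ is Lipschitz on the convex set $\mathcal C\times Z$. Since the norms (1.6) are equivalent, (iii) holds for every $\lambda$. □

The next argument is that of [7], adapted to a globally Lipschitz nonlinearity.

*Proof of Theorem* 1.2. Put
$$e_m=x_m-x^\dagger,\qquad r_m=\alpha_m(\alpha_mI+A_0^*A_0)^{-1},\qquad a_m=\|r_me_0\|,\qquad \delta_m=\delta/\sqrt{\alpha_m}.$$
The spectral theorem gives $a_{m+1}\le a_m\le2a_{m+1}$ and $\|e_0\|\le2a_0$.

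Let $v_m=N(\Pi x_m)-N(x^\dagger)$. The projection $\Pi$ is nonexpansive and fixes $x^\dagger$. So (2.12) and (2.13) give

$$\hat F(x_m)-y=A_0(e_m+v_m),\qquad\|v_m\|\le\tfrac1{16}\|e_m\|. \tag{2.14}$$

The iteration can be written as
$$e_{m+1}=r_me_0-(I-r_m)v_m+(\alpha_mI+A_0^*A_0)^{-1}A_0^*(y^\delta-y).$$
It follows that

$$\|e_{m+1}-r_me_0\|\le\tfrac1{16}\|e_m\|+\tfrac12\delta_m, \tag{2.15}$$

and then, by induction,

$$\|e_m\|\le4a_m+\delta_m. \tag{2.16}$$

From (2.14) and (2.16) we get
$$\|(\alpha_mI+A_0A_0^*)^{-1/2}(\hat F(x_m)-y^\delta)\|\le\tfrac{17}{16}\|e_m\|+\delta_m\le5a_m+\tfrac52\delta_m.$$
Since $\tau\ge3$, failure of (1.10) at the index $m$ implies $\delta_m<10a_m\le10\|e_0\|$. This proves that the method stops after $O(1+|\log\delta|)$ steps.

Now let $m=m_\delta$. If $l<m$, then $\delta_m=\sqrt2\,\delta_{m-1}\le15a_l$, and (2.16) gives $\|e_m\|\le19a_l$.

Let $l\ge m$. For $s\ge0$ we have
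$$\Big(\frac{s}{\alpha_l+s}\Big)^2\le\frac{\alpha_m}{\alpha_l}\,\frac{s}{\alpha_m+s}.$$
Therefore (1.10) and (2.14) imply $\|(I-r_l)(e_m+v_m)\|\le(\tau+1)\delta_l$, and so

$$\|e_m\|\le\|r_le_m\|+(\tau+1)\delta_l+\tfrac1{16}\|e_m\|. \tag{2.17}$$

If $m\ge1$, then (2.16) and (2.15) give
$$\|e_{m-1}\|\le4a_{m-1}+\delta_l\le4\|e_m\|+\tfrac14\|e_{m-1}\|+3\delta_l.$$
Thus $\|e_{m-1}\|\le6\|e_m\|+4\delta_l$. Another use of (2.15) yields
$$\|r_le_m\|\le a_l+\tfrac6{16}\|e_m\|+\delta_l .$$
This inequality is trivially true for $m=0$. Inserting it into (2.17), we obtain $\|e_m\|\le2a_l+2(\tau+2)\delta_l$. The oracle inequality follows. □

For the convergence rate we need polynomials that approximate a function on an interval and are small on the unit disc.

**Lemma 2.5.** *Let $1<\rho_1<\rho_2$ and $\mu>0$. There is a constant $C$ with the following property. Let $\phi\in H^\mu(1,\rho_2)$ vanish on $(1,\rho_1)$, and let $L\ge1$ be an integer. Then some polynomial $p$ of degree at most $CL$ satisfies*
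$$\|p-\phi\|_{L^2(1,\rho_2)}\le CL^{-\mu}\|\phi\|_{H^\mu},\qquad\max_{|\rho|\le1}|p(\rho)|\le2^{-L}\|\phi\|_{L^2}.$$

*Proof.* Let $p^0$ be the $L^2(1,\rho_2)$ projection of $\phi$ onto the polynomials of degree at most $L$. Jackson's estimate gives $\|p^0-\phi\|_{L^2}\le CL^{-\mu}\|\phi\|_{H^\mu}$. Expansion in Legendre polynomials shows that $|p^0|\le C_1^L\|\phi\|_{L^2}$ on the unit disc, for some $C_1\ge1$.

Put $\varepsilon=1/(16C_1)$ and
$$\chi(\rho)=1-\big(1-(\rho/\rho_2)^a\big)^{a'},\qquad a'=\big\lceil(\rho_2/\sqrt{\rho_1})^a\big\rceil.$$
Then $0\le\chi\le1$ on $[1,\rho_2]$. We fix the integer $a$ so large that $|\chi|\le\varepsilon$ on the unit disc and $1-\chi\le\varepsilon$ on $[\rho_1,\rho_2]$. The polynomial
$$\pi_L=\sum_{i=L}^{2L}\binom{2L}{i}\chi^i(1-\chi)^{2L-i}$$
takes values in $[0,1]$ on $[1,\rho_2]$. It satisfies $|\pi_L|\le(8\varepsilon)^L$ on the unit disc and $1-\pi_L\le(4\varepsilon)^L$ on $[\rho_1,\rho_2]$. Since
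$$\pi_Lp^0-\phi=\pi_L(p^0-\phi)-(1-\pi_L)\phi,$$
the polynomial $p=\pi_Lp^0$ has the required properties. □

*Proof of Corollary* 1.1. For small $\delta$, choose $m$ with $\delta/2<\alpha_m\le\delta$. Since $A_0$ is injective, $\|r_me_0\|\to0$ as $\delta\to0$. Theorem 1.2 then gives (i).

In (ii) we have $e_0=(h,0)$. For $|j|\le L$, apply Lemma 2.5 with $\rho_1=\rho(T')$ and $\rho_2=e^{2T}$ to the function defined by
$$\phi_j(\rho(t))=e^{-2\lambda t}\tilde h_j(t).$$
Write the resulting polynomial as $p_j=\sum_kp_{jk}\rho^k$, and put $p_j=0$ for $|j|>L$. By Cauchy's estimate, $|p_{jk}|\le C2^{-L}$. Define $v\in Y$ by
$$v_{jk}=C_\beta^2(1+|j|)^{2\beta}e^{(2k+|j|)T}p_{jk}.$$
Then $\|v\|\le e^{C_2L}$ for some $C_2>0$ independent of $L$. By (2.11), every $x=(q,z)$ satisfies
$$(x,A_0^*v-e_0)=C_\beta^2\sum_j(1+|j|)^{2\beta}\Big(\int_0^T\tilde q_j\,\overline{(p_j-\phi_j)(\rho(t))}\,dt+\sum_kz_{jk}\overline{p_{jk}}\Big).$$
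By Lemma 2.5 and (1.11), the integrals contribute at most $CL^{-\mu}\|x\|$. The terms containing $z$ contribute at most $C2^{-L}\|x\|$ times a fixed power of $L$. Thus $\|A_0^*v-e_0\|\le CL^{-\mu}$, and
$$\|r_me_0\|\le CL^{-\mu}+\sqrt{\alpha_m}\,e^{C_2L}.$$
The choice $L=\lfloor|\log\delta|/(4C_2)\rfloor$ proves (ii). □

*Remark* 2.1. By Theorem 1.1(i) and (ii), the function $q+n(q)$ is determined linearly by the data and does not depend on $b$. By (1.9) and Gronwall's inequality, the map $q\mapsto q+n(q)$ is bi-Lipschitz on bounded subsets of $Q$. All of the instability is therefore carried by the explicit operator (2.11). Up to scalar weights, it is the same one-dimensional moment operator for every $j$, so the linear systems in (1.2) decouple over $j$.

## 3. Sharpness of the results

### 3.1. The width of analyticity

*Proof of Theorem* 1.3. Let $p\ge0$ and $\phi,\psi\in C_c^\infty(J)$, and put
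$$h=\phi(t)e^{ip\theta_1},\qquad h'=\psi(t)e^{-ip\theta_1},\qquad\Psi(t,t')=\phi(t)\psi(t').$$
Let $B_p(\Psi)\in Y$ be the second derivative of $D(\cdot,0)$ at zero in the directions $h,h'$. Its entries with $j\ne0$ vanish, and the second Born term gives

$$B_p(\Psi)_{0k}=-\iint e^{-k(t+t')}\big(G_{k+p}+G_{k-p}\big)(t,t')\,\Psi(t,t')\,dt\,dt'. \tag{3.1}$$

We extend $B_p$ linearly to finite sums of such products.

Identify $h$ and $h'$ with $(h,0)$ and $(h',0)$. By (1.3),
$$\epsilon^{-1}\big(F_1'(\epsilon h)-F_1'(0)\big)h'=F_1'(0)\,\epsilon^{-1}(R_{\epsilon h}-I)h',$$
and $\|\epsilon^{-1}(R_{\epsilon h}-I)h'\|\le K_0\|h\|\|h'\|$. Let $\epsilon\to0$ along a weakly convergent subsequence and use (1.12). We find that

$$SB_p(\Psi)=F_1'(0)v\quad\text{for some }v\text{ with }\|v\|\le C_\Psi e^{2Rp}. \tag{3.2}$$

Now fix nonzero $\phi,\psi\ge0$ such that $t>t'$ on the support of $\Psi$. Put $\partial=\partial_{t'}-\partial_t$. For $t>t'$ and every integer $l$,
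$$\partial G_l=e^{-|l|(t-t')},\qquad\partial e^{-k(t+t')}=0.$$
We also have the elementary identity
$$2\cosh(a)\,e^{-|l|a}-e^{-|l+1|a}-e^{-|l-1|a}=2\sinh(a)\,\mathbf 1_{l=0}.$$
The function $\Psi_1=2\cosh(t-t')\Psi$ is again a finite sum of products. Integration by parts in (3.1) shows that, for $p\ge1$,

$$B_p(\partial\Psi_1)-B_{p+1}(\partial\Psi)-B_{p-1}(\partial\Psi)=c_p\mathbf e_p. \tag{3.3}$$

Here $\mathbf e_p\in Y$ is the unit vector at $(j,k)=(0,p)$, and
$$c_p=2\iint\sinh(t-t')e^{-p(t+t')}\Psi\,dt\,dt'\ge ce^{-2pt_+}$$
with $c>0$. By (3.2) and (3.3), there are vectors $v_p$ such that
$$S\mathbf e_p=F_1'(0)v_p,\qquad\|v_p\|\le Ce^{2p(R+t_+)}\qquad(p\ge1).$$

Choose $t_*\in(R+t_+,T)$. Let $f\in C_c^\infty(t_*,T)$ have mean zero, and regard it as a potential independent of $\theta$. Then
$$Af=\sum_{p\ge1}f_p\mathbf e_p,\qquad|f_p|\le e^{-2pt_*}\|f\|_{L^1}.$$
The series $v=\sum_pf_pv_p$ therefore converges, with $\|v\|\le C\|f\|_{L^1}$, and
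$$F_1'(0)v=SAf=F_1'(0)(f,0).$$
If $F_1'(0)$ were injective, we would have $(f,0)=v$. Hence $\|f\|_{L^2}\le C\|f\|_{L^1}$ would hold for all such $f$. This is false for functions concentrating at a point. □

*Remark* 3.1. The unknown $z$ cannot be omitted from (1.7), even on $Q$. If $D(\cdot,0)$ itself satisfied (1.3) at zero, the derivation of (3.3) would give $\mathbf e_1\in A(Q)$. Since also $\mathbf e_1\in E(Z)$, this would contradict Theorem 1.1(i).

### 3.2. The convergence rate

Logarithmic instability of the Calderón problem goes back to Mandache [14]. The following argument gives the exponent for our class.

Take $b^\dagger=b_0=0$ and $q^0=0$. Consider the real span of $L+1$ disjointly supported translates of a smooth bump of width comparable to $1/L$. We take these functions independent of $\theta$ and supported in $(T'/2,T')$. On their span, $\|q\|_{H^\mu}\le CL^\mu\|q\|_{L^2}$. For small $c>0$, the sphere $\|q\|_{L^2}=cL^{-\mu}$ therefore consists of $2$-admissible potentials, and the sum in (1.11) stays below any prescribed positive bound.

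By the Borsuk-Ulam theorem, some $q$ on this sphere satisfies
$$D(q,0)_{0k}=D(-q,0)_{0k}\qquad(0\le k<L).$$
The entries with $j\ne0$ vanish. By (1.9), the functions $n(\pm q)$ vanish for $t<T'/2$. Hence (1.8) gives $|D(\pm q,0)_{0k}|\le Ce^{-kT'}$, and so
$$\|D(q,0)-D(-q,0)\|\le Ce^{-LT'}.$$
For a suitable $L$ of order $|\log\delta|$, the potentials $q$ and $-q$ are compatible with the same noisy data. Every reconstruction method thus has an error of at least $c'|\log\delta|^{-\mu}$ for one of them.

## 4. An example

We apply the results to impedance tomography in the unit disc. Let $\gamma\in W^{2,\infty}$ be a conductivity with a positive lower bound, and let $\gamma=1$ and $\partial_r\gamma=0$ on the boundary. Put $r=e^{-t}$. We assume that the angular Fourier coefficients of $\log\gamma$ satisfy

$$\|(\log\gamma)_j\|_{W^{2,\infty}(0,T)}\le Ce^{-R|j|}\qquad\text{for some }R>T. \tag{4.1}$$

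Nothing further is assumed for $r<e^{-T}$. If $\log\gamma$ is a trigonometric polynomial in $\theta$, then (4.1) holds for every $T$.

Let $\psi=\sqrt\gamma$. In the variables $(\theta,t)$, the Liouville transformation gives the potential
$$V=\frac{\Delta\psi}{\psi}=\frac12\Delta\log\gamma+\frac14|\nabla\log\gamma|^2,$$
which has the same Dirichlet-to-Neumann map as $\gamma$. By (4.1), its restriction $q^\dagger$ to $t<T$ belongs to $Q$. Moreover $|V|\le Ce^{-2t}$ and $|\nabla\psi|\le Ce^{-t}$. For $u\in H_\xi^0$, inequality (2.1) applied to $u/\psi$ gives
$$\mathfrak a(u,u)=\int\gamma\,|\nabla(u/\psi)|^2\ge c\|\nabla u\|^2.$$
Thus $(q^\dagger,b^\dagger)$ is $M$-admissible for an $M$ determined by a priori bounds on $\gamma$. So is $(q^\dagger,b_0)$ with $b_0=Me^{-t}$. Theorem 1.2 applies, with $\mathcal C$ the set of all $q$ for which $(q,b_0)$ is $M$-admissible.

The function $\psi$ is recovered from $q=q^\dagger$ through
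$$\psi_j(t)=\mathbf 1_{j=0}+\int_0^t\frac{\sinh(|j|(t-t'))}{|j|}\,(q\psi)_j(t')\,dt',$$
where the kernel is $t-t'$ for $j=0$. The kernel is at most $Te^{|j|(t-t')}$, and this growth is absorbed exactly by the weight in (1.4). Picard iteration therefore gives, for every $q\in Q$, a unique solution with $\sup_t[\psi](t)<\infty$. By Gronwall's inequality, this solution is a Lipschitz function of $q$ on bounded subsets of $Q$.

Let $\psi^\delta$ be the solution for $q=q^\delta$. Corollary 1.1(i) shows that, for every initial guess,
$$\sup_{e^{-T}<r<1}\big|(\psi^\delta)^2-\gamma\big|\le C\|q^\delta-q^\dagger\|_Q\longrightarrow0\qquad\text{as }\delta\to0.$$

## References

1. M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, Washington, 1964.
2. G. S. Alberti and M. Santacesaria, *Calderón's inverse problem with a finite number of measurements*, Forum Math. Sigma, 7 (2019), e35.
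3. A. P. Calderón, *On an inverse boundary value problem*, Seminar on Numerical Analysis and its Applications to Continuum Physics, Soc. Brasil. Mat., Rio de Janeiro, 1980, 65–73.
4. C. Castro, F. Macià, C. Meroño and D. Sánchez-Mendoza, *Characterization of Dirichlet-to-Neumann maps via the Born approximation*, arXiv:2601.11975.
5. T. Daudé, F. Macià, C. Meroño and F. Nicoleau, *Stable factorization of the Calderón problem via the Born approximation*, preprint, 2024.
6. B. Harrach, *The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization*, SIAM J. Math. Anal., 55 (2023), 5666–5684.
7. Q. Jin, *On a class of frozen regularized Gauss-Newton methods for nonlinear inverse problems*, Math. Comp., 79 (2010), 2191–2211.
8. B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.
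9. B. Kaltenbacher, *Convergence rates under a range invariance condition with application to electrical impedance tomography*, arXiv:2403.18704.
10. S. Kindermann, *On the tangential cone condition for electrical impedance tomography*, Electron. Trans. Numer. Anal., 57 (2022), 17–34.
11. M. V. Klibanov, J. Li and W. Zhang, *Convexification of electrical impedance tomography with restricted Dirichlet-to-Neumann map data*, Inverse Problems, 35 (2019), 035005.
12. K. Knudsen, M. Lassas, J. L. Mueller and S. Siltanen, *Regularized D-bar method for the inverse conductivity problem*, Inverse Probl. Imaging, 3 (2009), 599–624.
13. A. Lechleiter and A. Rieder, *Newton regularizations for impedance tomography: convergence by local injectivity*, Inverse Problems, 24 (2008), 065009.
14. N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems, 17 (2001), 1435–1444.
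15. A. I. Nachman, *Reconstructions from boundary measurements*, Ann. of Math., 128 (1988), 531–576.
16. V. G. Romanov, *Local solvability of some multidimensional inverse problems for equations of hyperbolic type*, Differ. Uravn., 25 (1989), 275–283 (in Russian).
17. B. Simon, *A new approach to inverse spectral theory, I. Fundamental formalism*, Ann. of Math., 150 (1999), 1029–1057.
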